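# A short proof of the reduced RLT theorems for NLPs involving bilinear terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liberti and Pantelides established two properties of the reduced RLT constraints obtained by multiplying $m$ independent linear equations by a variable. First, these constraints can replace $m$ bilinear constraints exactly. Second, they strictly tighten the McCormick relaxation if fewer than $m$ new products are created and the variable ranges are tight and nondegenerate. We read both properties off one identity by choosing suitable columns of the constraint matrix. For the first theorem this gives a two-sentence proof, which shortens the known argument but keeps its idea. For the second it gives a direct construction of a point that is cut off, with no Gaussian elimination, volume argument or contradiction, and it repairs a gap in the original proof.

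**Keywords:** Global optimization, bilinear, McCormick relaxation, Reformulation-Linearization Technique, RRLT constraints.

## 1. Introduction

The subject of this note is a Nonlinear Program (NLP) whose constraints include

$$
\begin{aligned}
&Az=b, \qquad z^L\le z\le z^U, &&(1)\\
&w_j=z_lz_j \qquad \forall j\in S. &&(2)
\end{aligned}
$$

Here $z\in\mathbb R^p$, the bounds are finite, and $A$ has $m$ linearly independent rows. The variable $z_l$ is a fixed multiplier, and $S$ lists the variables whose product with $z_l$ occurs in the problem. Spatial Branch-and-Bound methods usually relax each product in (2) by the four inequalities of (McCormick, 1976).

The Reformulation-Linearization Technique (RLT) strengthens this relaxation by multiplying constraints together and naming the resulting products (Sherali and Alameddine, 1992). In particular, multiplying $Az=b$ by $z_l$ gives the linear system $Aw=z_lb$, whose rows are called *reduced RLT* (RRLT) constraints. The theory in (Liberti and Pantelides, 2006), cited below as LP, consists of two theorems, and we keep their numbering.

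- Theorem 3.1, the exact reformulation theorem, says that the RRLT constraints can replace $m$ of the products without changing the feasible set.
- Theorem 4.1 says that they strictly shrink the McCormick relaxation, provided that fewer than $m$ new products are needed and the ranges are tight and nondegenerate.

Related forms of the first result appear in (Liberti, 2005). It was extended to polynomial programs in (Sherali et al., 2012), by a basis partition of the equations, and in (Cafieri et al., 2012). The differences $w_j-z_lz_j$, and the exactness of the McCormick inequalities at the bounds, are used to separate RLT cuts in (Bestuzheva et al., 2023). We know of no proof of Theorem 4.1 other than that of LP.

We prove both theorems at full strength, using only the notion of rank and the McCormick inequalities. Two ideas are taken from LP: identity (3) below, and the perturbation of a single product. The simplification comes from reading (3) by columns, which removes all manipulation of the matrix. The gain is substantial for Theorem 4.1. For Theorem 3.1, whose known proof is already short, it is one of economy only, and we claim no new idea there.

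Section 2 records two elementary formulae, and Sections 3 and 4 contain the proofs. Section 5 illustrates them, and Section 6 derives converses that the proofs do not depend on.

## 2. Basic concepts

Write $A_j$ for the $j$-th column of $A$. For any vectors $x,w$ and any scalar $y$,

$$
Ax=b\quad\Longrightarrow\quad Aw-yb=\sum_j\,(w_j-x_jy)\,A_j, \tag{3}
$$

as one sees by substituting $Ax$ for $b$. The scalar $y$ may itself be a component of $x$.

Now let $x,y,w$ be scalars, with $x\in[x^L,x^U]$ and $y\in[y^L,y^U]$. Subtracting $xy$ from both sides of each McCormick inequality puts the four of them in the familiar bound-factor form (Sherali and Alameddine, 1992):

$$
\begin{aligned}
-(x-x^L)(y-y^L)\;&\le\; w-xy\;\le\;(x^U-x)(y-y^L),\\
-(x^U-x)(y^U-y)\;&\le\; w-xy\;\le\;(x-x^L)(y^U-y).
\end{aligned}\tag{4}
$$

Thus $w=xy$ always satisfies (4). If $x$ and $y$ are strictly between their bounds, all four products of bound factors are positive, so $w=xy+\varepsilon$ also satisfies (4) for small $\varepsilon>0$. These remarks include the case of a square, where $x$ and $y$ are the same variable.

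## 3. Fundamental properties

**3.1 Theorem** (LP)
*Let $A$ be an $m\times n$ matrix of rank $m$, and let $b\in\mathbb R^m$. For $J\subseteq\{1,\dots,n\}$ define the following subsets of $\mathbb R^n\times\mathbb R^n\times\mathbb R$:*

$$
\begin{aligned}
C&=\{(x,w,y)\mid Ax=b\ \wedge\ \forall j\le n\ (w_j=x_jy)\},\\
R_J&=\{(x,w,y)\mid Ax=b\ \wedge\ Aw-yb=0\ \wedge\ \forall j\in J\ (w_j=x_jy)\}.
\end{aligned}
$$

*Then $C=R_J$ for some $J$ with $|J|=n-m$.*

*Proof.* Choose $m$ linearly independent columns of $A$, and let $J$ index the others. When $Ax=b$ and $w_j=x_jy$ for all $j\in J$, the sum in (3) involves only the chosen columns, so $Aw-yb=0$ holds if and only if $w_j=x_jy$ for all $j\notin J$. □

Both inclusions are obtained at once, with no permutation or block decomposition.

## 4. Valid RRLT constraint sets

We return to (1)–(2), where $Az=b$ may be any independent subsystem of the equations of the NLP. Let $P$ be the polytope defined by (1). Multiplication by $z_l$ creates new products for the indices in

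$$
K=\{k\notin S\mid A_k\ne0\},
$$

and LP call the RRLT system *valid* if $|K|<m$. The relaxations without and with this system are

$$
\begin{aligned}
\bar C&=\{(z,w)\in P\times\mathbb R^p\mid (z_j,z_l,w_j)\text{ satisfies (4) for all }j\in S\},\\
\bar R&=\{(z,w)\in\bar C\mid Aw=z_lb\}.
\end{aligned}
$$

As in LP, these sets carry no other constraints on $w$. Components of $w$ outside $S\cup K$ play no role.

Call an index $i$ *loose* if $z_i^L<z_i<z_i^U$ at some point of $P$. LP assume that $z_l$ and the variables $z_j$, $j\in S$, have ranges of positive length, and that every value in each range is attained on $P$. These assumptions make $l$ and all $j\in S$ loose, which is all we need.

**4.1 Theorem** (LP, with a weaker hypothesis on the bounds)
*Suppose that $A$ has rank $m$, that $|K|<m$, and that every index in $S\cup\{l\}$ is loose. Then $\bar R$ is a proper subset of $\bar C$. More precisely, there is a point $(z,w)\in\bar C$ such that $(z,\tilde w)\notin\bar R$ for every $\tilde w$ that agrees with $w$ on $S$.*

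*Proof.* Since $|K|<m=\operatorname{rank}A$, some column $A_j$ lies outside the span of $\{A_k\mid k\in K\}$. This column is nonzero and $j\notin K$, so $j\in S$.

Take a point of $P$ with $z_l$ strictly between its bounds, and another with $z_j$ strictly between its bounds. Their midpoint $z\in P$ has both properties. Put $w_j=z_lz_j+\varepsilon$ and $w_i=z_lz_i$ for $i\ne j$. By (4), $(z,w)\in\bar C$ for small $\varepsilon>0$.

If $\tilde w$ agrees with $w$ on $S$, then (3) gives

$$
A\tilde w-z_lb=\varepsilon A_j+\sum_{k\in K}(\tilde w_k-z_lz_k)A_k,
$$

which is nonzero by the choice of $A_j$. □

The last assertion of the theorem shows that the tightening takes place in the variables of the original problem: no values for the new products can restore feasibility. Moreover, our point has $w_k=z_lz_k$ for all $k\in K$. The theorem therefore remains true if McCormick inequalities for the new products are added to $\bar R$, or to both sets.

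The proof in LP first brings the equations to block form by Gaussian elimination and checks the rank of the lower block. It then appeals to the positive volume of the envelopes, and shows by contradiction that some coordinate perturbation violates that block. Here the choice of $A_j$ replaces the elimination and the contradiction, since it names the coordinate to perturb in advance. The midpoint and (4) replace the volume argument.

## 5. A detailed example

Let $z\in[0,1]^4$, $l=4$ and $S=\{1,2\}$, with equations

$$
z_1+z_3=1,\qquad z_2+z_3=1.
$$

Then $m=2$ and $K=\{3\}$, all bounds are tight, and the RRLT constraints are

$$
w_1+w_3=z_4,\qquad w_2+w_3=z_4. \tag{5}
$$

### 5.1. The exact reformulation

Take $x=(z_1,z_2,z_3)$ and $y=z_4$. The columns $A_1=(1,0)^T$ and $A_2=(0,1)^T$ are independent. Hence, given the two equations, (5) and the single product $w_3=z_4z_3$ replace both original products.

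### 5.2. The tightened relaxation

The column $A_1$ is not a multiple of $A_3=(1,1)^T$, so we may perturb $w_1$. At $z=(\frac12,\frac12,\frac12,\frac12)$, the values $w_1=\frac12$ and $w_2=\frac14$ satisfy (4). They violate (5) for every $w_3$, because (5) forces $w_1=w_2$.

### 5.3. The choice of the point

The proof in LP perturbs an arbitrary point of $\bar R$ while keeping $z$ fixed, and this is not always possible. At a point of the present example with $z_4=0$, (4) forces $w_1=w_2=0$. LP do note that the envelopes are loose only away from the bounds, but their proof does not select such a point. The midpoint in Section 4 supplies this step.

Some hypothesis on the bounds is indispensable. Consider instead $z\in[0,1]^3$ with the single equation $z_1+z_2=0$, and take $l=3$ and $S=\{1,2\}$. Then $K$ is empty, so the RRLT constraint $w_1+w_2=0$ is valid. However, $z_1=z_2=0$ on $P$, so (4) already gives $w_1=w_2=0$, and $\bar R=\bar C$.

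## 6. Generalization of the two theorems

Each proof made one choice of columns. We now show that such a choice is also necessary.

**6.1 Proposition**
*In the setting of Theorem 3.1, an index set $J$ of any size satisfies $C=R_J$ if and only if the columns $A_j$, $j\notin J$, are linearly independent.*

*Proof.* Sufficiency follows as in Theorem 3.1. If these columns are dependent, there is a vector $u\neq0$ that vanishes on $J$ and satisfies $Au=0$. Since $A$ has full row rank, there is an $x$ with $Ax=b$. Then $(x,u,0)$ lies in $R_J$ but not in $C$. □

Any proof of Theorem 3.1 therefore establishes that $A$ has $m$ independent columns. Apart from the substitution (3), this is the only fact used in Section 3.

**6.2 Proposition**
*Let $\bar C$ and $\bar R$ be as defined in Section 4, so that the new products carry no McCormick inequalities. Make no assumption on $|K|$ or on looseness, and put $V=\operatorname{span}\{A_k\mid k\in K\}$. The projections of $\bar C$ and $\bar R$ onto the variables $z$ and $(w_j)_{j\in S}$ differ if and only if $l$ is loose and $A_j\notin V$ for some loose $j\in S$.*

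*Proof.* If the condition holds, the last two paragraphs of the proof of Theorem 4.1 apply unchanged.

Suppose that it fails, and let $(z,w)\in\bar C$. For each $j\in S$, either $A_j\in V$, or one of $z_l,z_j$ is at a bound. In the latter case one lower and one upper limit in (4) vanish, so $w_j=z_lz_j$. Consequently

$$
\sum_{j\in S}(w_j-z_lz_j)A_j\in V.
$$

We can therefore reassign the unconstrained components $w_k$, $k\in K$, so that the whole sum in (3) is zero. This gives a point of $\bar R$ with the same projection. □

The columns of $A$ span $\mathbb R^m$. Hence, when all indices in $S\cup\{l\}$ are loose, the criterion reduces to $\dim V<m$. The validity condition $|K|<m$ of LP is a sufficient condition for this that can be checked from the sparsity pattern alone. The remaining cases are the numerically singular ones, which LP mention in their conclusions as a limitation of their graph algorithm.

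## 7. Concluding remarks

When $Az=b$, the RRLT constraints say that the errors $w_j-z_lz_j$ are the coefficients of a linear relation among the columns of $A$. Such a relation cannot be carried by independent columns unless it is zero, which gives the exact reformulation. Nor can it be carried by the columns of the new products together with a nonzero multiple of one column outside their span. The McCormick inequalities do allow such an error away from the bounds, which gives the strict tightening.

As in LP, the second conclusion concerns the relaxation of (1)–(2) alone. It does not assert that the objective bound improves, or that the tightening survives the other constraints of a particular NLP.
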